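\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\Gau}{\mathsf{N}}
\newcommand{\mypar}[1]{\smallskip\noindent\emph{#1}}

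\title{Instance-Optimal Differentially Private Estimation\\ in All Compact Analytic Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator is instance optimal if, on every distribution, it matches the lower bound given by the hardest two-point testing problem. McMillan, Smith and Ullman asked when differentially private estimators can do this, and showed that they can in one-parameter exponential families. We treat every family whose densities depend analytically on $d$ parameters in a compact set, including mixtures and other singular models. A single $\eps$-differentially private estimator achieves the $n$-sample local rate for all functionals at once, using $O(d\log\log(16+n\eps^2))+O_{\cP}(1)$ times as many samples. The first term is optimal up to a universal constant, and the iterated logarithm is already needed for a mixture of two Gaussians. In particular, instance optimality up to a constant always holds in the high privacy regime, although it can fail without privacy.
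\end{abstract}

\section{Introduction}

An estimate computed from personal data can disclose information about the people who supplied it. Differential privacy \citep{DMNS06} limits this disclosure, at some cost in accuracy. The cost is usually measured by the minimax risk, which describes only the hardest distribution in a family.

\emph{Local} minimax optimality sets a separate target for each distribution $P$. If no private test can tell $P$ from $Q$ with $n$ samples, then no private estimator can resolve the difference between $\theta(P)$ and $\theta(Q)$. The largest such difference determines the local estimation rate of the functional $\theta$ at $P$. The main question of \citet{MSU22} is when one estimator achieves this rate at every $P$, a property they call \emph{uniform achievability}. They prove it for the natural parameter of a one-parameter exponential family, under conditions on the variance and kurtosis.

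Local rates vary most in families that are far less regular. Consider the mixture
\begin{equation}\label{eq:mix}
(1-w)\,\Gau(-1,1)+w\,\Gau(0,\sigma^2),\qquad w\in[0,1],\quad \sigma^2\in[1,2].
\end{equation}
The variance $\sigma^2$ is an ordinary regular parameter when $w=1/2$. It is not identifiable when $w=0$. Near $w=0$, the Fisher information is neither bounded above nor bounded away from zero. An instance optimal estimator has to adapt to all of these cases.

We determine the worst-case cost of uniform achievability over \emph{analytic families}: those whose density, as an element of $L^1$, is an analytic function of $d$ parameters ranging over a compact set. We assume nothing about identifiability, Fisher information, or the functional. The cost is measured by the \emph{overhead} $N/n$, where $N$ samples are used to achieve the $n$-sample local rate. Write
\[\LL(x)=\log\log(16+x).\]
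Our results are:
\begin{itemize}
\item For every analytic family, an $\eps$-differentially private estimator that achieves the local rate of all functionals simultaneously, with overhead $Cd\,\LL(n\eps^2)+C_\cP$. Here $C$ is universal and $C_\cP$ depends only on the family (Theorem~\ref{thm:main}).
\item A matching lower bound of $\Omega(d\,\LL(n\eps^2))$, which holds even for estimators that are not private. The factor $\LL(n\eps^2)$ is needed to estimate $\sigma^2$ in \eqref{eq:mix} (Theorem~\ref{thm:lower}).
\item A fixed noisy histogram with bounded overhead when $\eps=O(1/\sqrt n)$ (Theorem~\ref{thm:high}). Under a positivity and integrability condition that still allows singular models, its overhead is bounded for all $\eps$. Under the same condition, privacy is asymptotically free when $\eps\sqrt n\to\infty$, with no loss even in the constant (Theorem~\ref{thm:low}).
\end{itemize}

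\mypar{Uniform Achievability (Section~\ref{sec:analytic}).}
The estimator selects from a net using pairwise private tests. Its overhead is the logarithm of the number of mutually distinguishable distributions that fit in a small ball. A volume argument bounds this logarithm by $O(d\log n)$. It is hard to do better because the shape of the ball depends on $P$, $n$ and $\eps$, and degenerates near singularities.

We give a bound that does not depend on the shape. Resolution of singularities shows that all differences $p-q$ in the family are scalar multiples of the values of finitely many nowhere vanishing analytic maps. At the precision relevant to private testing, these maps are polynomials of degree $O(\log(2+n\eps^2))$. We then prove that the image of a polynomial map of degree $m$ in $k$ variables has doubling dimension $O(k\log(2km))$ in \emph{every} normed space, whatever the dimension of that space. This gives both the iterated logarithm and the linear dependence on $d$.

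\mypar{Gaussian Mixtures (Section~\ref{sec:lower}).}
When $w$ is small and $\sigma^2$ is just below $2$, the evidence for the second component of \eqref{eq:mix} comes from a narrow window in the right tail. The window moves with $\sigma^2$, and a private test can use about $(\log n\eps^2)^{1/4}$ disjoint windows. A two-point test knows which window to inspect, while an estimator must search. Stronger privacy leaves fewer windows to search, so the local rate becomes achievable as $\eps$ decreases to $1/\sqrt n$.

This has a consequence that, to our knowledge, is new without privacy. For finite Gaussian mixtures with means in $[-1,1]$ and variances in $[1,V]$, the minimax squared Hellinger risk has order $1/n$ if $V<2$ and order $(\log\log n)/n$ if $V\ge2$.

\subsection{Related Work}

\mypar{Instance Optimality Under Privacy Constraints.}
The two-point benchmark goes back to \citet{DL91}. \citet{DR18} studied it under local privacy, and \citet{MSU22} under central privacy, using the optimal tests of \citet{CKMSU19}. \citet{CPA26} give asymptotically efficient private tests for monotone likelihood ratio families.

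The closest work is that of \citet{ADHLR24}. They characterise the local rate by a divergence, and give general mechanisms that achieve it up to logarithmic factors. Our selection step is a variant of their private version of the T-estimator of \citet{Birge06}, with a score modelled on that of \citet{BBS17}; see also \citet{BKSW19}. We claim no novelty for that step. Our contribution is the bound on local packing numbers, and the proof that it is sharp.

\mypar{Unbounded Families.}
Using approximate differential privacy, \citet{MSU22} allow an unbounded parameter, and \citet{Afzali26} show that every learnable class of distributions is privately learnable. Our estimators satisfy pure differential privacy, which requires some form of boundedness. We do not treat unbounded parameter sets, or families such as $\mathrm{Uniform}[0,\xi]$ that are not analytic in $L^1$. We also do not address running time.

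\mypar{Singular Models and Mixtures.}
Resolution of singularities is the basis of the singular learning theory of \citet{Watanabe09}. Lemma~\ref{lem:secant} adapts his standard form for the log-likelihood ratio to pairs of parameters and to Banach spaces. For location mixtures, \citet{GvH14} bound the local Hellinger entropy and \citet{DWYZ23} obtain the parametric rate in the Gaussian case. For unknown variances, the best bound on the squared Hellinger error that we know of is $O((\log n)/n)$ \citep{HN16}. The variance ratio $2$ is a known threshold in the detection of sparse mixtures \citep{CJJ11}. An iterated logarithm also appears in the likelihood ratio test when the means are unbounded \citep{Hartigan85}.

\mypar{Covering Numbers of Polynomial Images.}
Classical covering bounds for polynomial images \citep{YC04} concern Euclidean space, with constants that depend on its dimension. We need a bound that is uniform over all norms. Our proof amplifies by polynomials and then bounds a rank, in the spirit of \citet{Alon09}. Its last step is the determinant argument used to bound the eluder dimension of linear classes \citep{RVR13}.

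\section{Local Estimation Rates and Private Simple Hypothesis Testing}\label{sec:testing}

Throughout, $0<\eps\le1$ and logarithms are natural. The letters $C,c$ denote positive universal constants, and $C_\cP,c_\cP$ denote positive constants depending on the family. Their values may change between occurrences. Distributions $P,Q$ have densities $p,q$ with respect to a $\sigma$-finite measure $\mu$. We write $\TV(P,Q)=\frac12\|p-q\|_1$ and $H(P,Q)=\|\sqrt p-\sqrt q\|_2$. Recall that $\TV\le H$ and that $H^2$ is subadditive over products.

\subsection{Local Estimation Rates and Uniform Achievability}

An algorithm $\cM$ is $(\eps,\delta)$-differentially private (DP) if $\Pr[\cM(X)\in E]\le e^\eps\Pr[\cM(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one record. It is $\eps$-DP if this holds with $\delta=0$. Let $\SC_\eps(P,Q)$ be the least number of samples with which an $\eps$-DP test of $P$ against $Q$ has both error probabilities at most $1/4$. For a family $\cP$ and a functional $\theta:\cP\to\R$, the modulus of continuity is
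\[\omega_{n,\eps}(P)=\sup\{|\theta(P)-\theta(Q)|: Q\in\cP,\ \SC_\eps(P,Q)>n\}.\]
\citet{MSU22} show that the optimal local estimation rate at $P$ equals $\frac12\omega_{n,\eps}(P)$. We ask for a guarantee that covers all functionals together.

\begin{definition}\label{def:io}
An estimator $\hat P$ with values in $\cP$ is \emph{$(n,\eps)$-instance optimal} if, for every $P\in\cP$, given samples from $P$ it satisfies $\SC_\eps(P,\hat P)>n$ with probability at least $3/4$.
\end{definition}

On this one event, $|\theta(\hat P)-\theta(P)|\le\omega_{n,\eps}(P)$ for every $\theta$. The same is true of functionals with values in any metric space.

\subsection{A Divergence for Private Testing}

Let $[\cdot]_{-\eps}^{\eps}$ denote clamping to $[-\eps,\eps]$. With the convention $0/0=0$, define
\[\psi_{QQ'}=\left[\frac{q'-q}{q'+q}\right]_{-\eps}^{\eps},\qquad
D_\eps(Q,Q')=\int|q-q'|\min\left\{\frac{|q-q'|}{q+q'},\,\eps\right\}d\mu .\]
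We write $D$ for $D_\eps$ when $\eps$ is fixed. The next two lemmas are versions of facts from \citet{CKMSU19} and \citet{ADHLR24}. They are proved in Appendix~\ref{app:testing}.

\begin{lemma}\label{lem:D}
For all $P,Q,Q'$, with $\psi=\psi_{QQ'}$:
\begin{enumerate}[(a)]
\item $\E_{Q'}\psi-\E_Q\psi=D(Q,Q')$ and $\E_Q\psi^2+\E_{Q'}\psi^2\le D(Q,Q')$.
\item $\E_P\psi^2\le3D(Q,Q')+2D(P,Q)$ and $|\E_P\psi-\E_Q\psi|\le5D(P,Q)+\frac14D(Q,Q')$.
\item $D(Q,Q')\le10\,(D(P,Q)+D(P,Q'))$.
\item $D(P,Q)/\eps\le\|p-q\|_1\le D(P,Q)/\eps+\sqrt{2D(P,Q)}$. Also $D_\eps\le D_1$ and $H^2\le D_1\le2H^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sample Complexity Characterisation]\label{lem:SC}
If $\cM$ is $(\eps,\delta)$-DP with $\delta\le\eps$, then
\[\TV(\cM(P^n),\cM(Q^n))\le4\sqrt{nD(P,Q)}.\]
In particular, $D(P,Q)\le1/(100n)$ implies $\SC_\eps(P,Q)>n$. Conversely, $D(P,Q)\ge24/n$ implies $\SC_\eps(P,Q)\le n$.
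\end{lemma}

\section{Analytic Families: Uniform Achievability of the Optimal Local Estimation Rate}\label{sec:analytic}

A map from an open subset of $\R^k$ to a Banach space is \emph{analytic} if, near each point, it is the sum of an absolutely convergent power series.

\begin{definition}
A family $\cP=\{P_\xi:\xi\in\Xi\}$ is a \emph{$d$-parameter analytic family} if $\Xi\subset\R^d$ is compact and $\xi\mapsto p_\xi$ extends to an analytic map from a neighbourhood of $\Xi$ into $L^1(\mu)$.
\end{definition}

The extension may take negative values outside $\Xi$. Thus probabilities and mixing weights are allowed to reach zero.

\begin{theorem}[Uniform Achievability]\label{thm:main}
There is a universal constant $C$ with the following property. For every $d$-parameter analytic family $\cP$ there is a constant $C_\cP$ such that, for all $n\ge1$ and $\eps\in(0,1]$, some $\eps$-DP estimator is $(n,\eps)$-instance optimal and uses at most
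\[\big(C\,d\,\LL(n\eps^2)+C_\cP\big)\,n\]
samples.
\end{theorem}

The theorem follows from a risk bound, which also allows the model to be misspecified.

\begin{proposition}\label{prop:risk}
Let $\cP$ be a $d$-parameter analytic family. For all $N$ and $\eps$ there is an $\eps$-DP estimator $\hat P\in\cP$ such that, for every density $p$ and every $\beta\in(0,1)$, given $N$ samples from $P$, with probability at least $1-\beta$,
\[D(P,\hat P)\le C\left(\inf_{Q\in\cP}D(P,Q)+\frac{d\,\LL(N\eps^2)+C_\cP+\log(1/\beta)}{N}\right).\]
\end{proposition}

\citet{MSU22} point out that the rates achievable under pure and approximate privacy may differ, although the local rates agree. In an analytic family the gap is at most an iterated logarithm, for every statistical task.

\begin{corollary}\label{cor:simulate}
Let $\hat P$ be as in Proposition~\ref{prop:risk}, and let $\cM$ be any $(\eps,\delta)$-DP algorithm on $n$ samples with $\delta\le\eps$. Running $\cM$ on $n$ draws from $\hat P$ is $\eps$-DP. For every $P\in\cP$, the law of its output is within total variation distance $C\sqrt{n(d\,\LL(N\eps^2)+C_\cP)/N}$ of $\cM(P^n)$.
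\end{corollary}

\begin{proof}
Privacy holds by post-processing. By Lemma~\ref{lem:SC} and Jensen's inequality, the distance is at most $4\sqrt{n\,\E D(P,\hat P)}$. Integrate the tail bound in Proposition~\ref{prop:risk}.
\end{proof}

\subsection{Examples of Analytic Families}

Suppose that each function $\xi\mapsto p_\xi(x)$ extends holomorphically to a fixed complex neighbourhood of $\Xi$, and that the extensions are dominated by one integrable function of $x$. Then Cauchy's estimates show that the family is analytic.

\begin{example}[Exponential families and regression]
This criterion covers every exponential family on a compact subset of the interior of its natural parameter space. It covers the Bernoulli family on $[0,1]$ and the Poisson family on $[0,\lambda]$, endpoints included. It also covers regression by a neural network with analytic activations, bounded weights, Gaussian noise, and bounded covariates of known law.
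\end{example}

\begin{example}[Mixtures and latent variables]
Bounded linear and bilinear maps preserve analyticity. Hence analytic families are closed under finite products, under finite mixtures with weights in the closed simplex, and under marginalisation. This gives Gaussian mixtures with compactly constrained means and positive definite covariances, latent class models, and hidden Markov models in which each record is a sequence of fixed length.
\end{example}

\subsection{Basic Facts about Analytic and Polynomial Maps}

The first lemma, proved in Appendix~\ref{app:secant}, says that the directions taken by an analytic map can be parametrised analytically, even near its zeros.

\begin{lemma}\label{lem:secant}
Let $F$ be an analytic map from a neighbourhood of a compact set $E\subset\R^k$ to a Banach space. There are a constant $A\ge1$ and finitely many power series $v_1,\dots,v_J$ with coefficients in that space such that:
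\begin{enumerate}[(a)]
\item each $v_j(z)=\sum_\alpha a_\alpha z^\alpha$ satisfies $\sum_\alpha\|a_\alpha\|2^{|\alpha|}\le A$, and $\|v_j(z)\|\ge1$ on $[-1,1]^k$;
\item every nonzero element of $F(E)$ equals $\lambda v_j(z)$ for some $j$, some $\lambda\in\R$ and some $z\in[-1,1]^k$.
\end{enumerate}
In particular, $\{f/\|f\|: f\in F(E),\ f\neq0\}$ is relatively compact.
\end{lemma}

The second lemma is the main technical step.

\begin{lemma}[Polynomial Packing]\label{lem:poly}
Let $S$ be a set of $M$ points in $\R^k$, and let $m,B\ge1$. Suppose that for all distinct $x,y\in S$ there is a polynomial $f$ of degree at most $m$ with $|f|\le B$ on $S$ and $f(x)-f(y)\ge1$. Then $\log M\le Ck\log(2kmB)$.
\end{lemma}

By the Hahn--Banach theorem, the lemma gives the bound on the doubling dimension of polynomial images stated in the introduction.

\begin{proof}
Assume $M\ge2$, and put $s=\lceil40B^2\rceil$.

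\emph{Separating two points.} Given $x\ne y$ and the corresponding $f$, let $u=(f+B)/(2B)$. Then $0\le u\le1$ on $S$ and $u(x)-u(y)\ge1/(2B)$. Define
\[\phi_{xy}=\sum_{i>s(u(x)+u(y))/2}\binom si u^i(1-u)^{s-i}.\]
This polynomial has degree at most $ms$ and takes values in $[0,1]$ on $S$. Chebyshev's inequality for the binomial distribution gives $\phi_{xy}(x)\ge0.9$ and $\phi_{xy}(y)\le0.1$.

\emph{Isolating one point.} Let $S'\subseteq S$ be nonempty. For a polynomial $w$ with $0\le w\le1$ on $S$ and $\max_{S'}w>0$, let
\[\Phi(w)=\frac{\sum_{z\in S'}w(z)}{\max_{S'}w}\in[1,M].\]
Start with $w=1$ and repeat the following step. Let $x$ maximise $w$ on $S'$, and stop if $w\le w(x)/2$ on $S'\setminus\{x\}$. Otherwise choose $y\in S'\setminus\{x\}$ with $w(y)>w(x)/2$, and set $w_1=w\phi_{xy}$ and $w_2=w(1-\phi_{xy})$. We have $w_1+w_2=w$, $\max_{S'}w_1\ge0.9\,w(x)$ and $\max_{S'}w_2\ge0.45\,w(x)$. Therefore
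\[\min\{\Phi(w_1),\Phi(w_2)\}\le\frac{\sum_{z\in S'}w(z)}{\max_{S'}w_1+\max_{S'}w_2}\le\frac{\Phi(w)}{1.35}.\]
Replace $w$ by whichever of $w_1,w_2$ attains the minimum.

The process stops after $T\le\log M/\log1.35\le4\log M$ steps, at a point $x$ with $w(x)\ge0.45^T\ge M^{-3}$. Let $t=\lceil\log_2M\rceil\le3\log M$ and $g=(w/w(x))^t$. Then
\[g(x)=1,\qquad g\le1/M\text{ on }S'\setminus\{x\},\qquad0\le g\le M^{3t}\text{ on }S,\qquad\deg g\le12ms\log^2M.\]

\emph{Bounding a rank.} Isolate a point of $S$, remove it, and continue with the remaining points. This orders $S$ as $x_1,\dots,x_M$ and gives polynomials $g_1,\dots,g_M$. The matrix $G_{ij}=g_i(x_j)$ has unit diagonal, entries in $[0,1/M]$ above the diagonal, and all entries in $[0,M^{3t}]$. Counting monomials, its rank is at most $R=(1+12ms\log^2M)^k$.

Let $c_j$ be the $j$th column of $G$, let $e_j$ be the $j$th standard basis vector, and put $V_j=I+\sum_{l>j}c_lc_l^\top$. Then $e_j^\top V_je_j=1+\sum_{l>j}G_{jl}^2\le2$. By Cauchy--Schwarz,
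\[1=(e_j^\top c_j)^2\le2\,c_j^\top V_j^{-1}c_j .\]
Hence $\det V_{j-1}=(1+c_j^\top V_j^{-1}c_j)\det V_j\ge\frac32\det V_j$. Since $V_M=I$ and $V_0=I+GG^\top$,
\[(3/2)^M\le\det(I+GG^\top)\le(1+M^{6t+2})^R.\]
Thus $M\le CR\log^2M$, and so $\log M\le(k+1)\log(Cms\log^2M)$. Solving for $\log M$ gives $\log M\le Ck\log(2kms)$, which implies the claim.
\end{proof}

\subsection{Local Packing Numbers}

\begin{proposition}\label{prop:packing}
Let $\cP$ be a $d$-parameter analytic family and let $\rho>0$. Suppose $P,Q_1,\dots,Q_M\in\cP$ satisfy $D(P,Q_i)\le2\rho$ for all $i$, and $D(Q_i,Q_j)>\rho$ for all $i\ne j$. Then
\[\log M\le Cd\,\LL(\eps^2/\rho)+C_\cP.\]
\end{proposition}

\begin{proof}
Assume $M\ge2$ and write $\psi_{ij}=\psi_{Q_iQ_j}$. Lemma~\ref{lem:D}(c) gives $D(Q_i,Q_j)\le40\rho$. For any $l$, Lemma~\ref{lem:D}(b) then shows that the means of $\psi_{ij}$ under $Q_l$ and under $P$ are within $210\rho$ and $20\rho$, respectively, of its mean under $Q_i$. Together with Lemma~\ref{lem:D}(a), this gives, for $i\ne j$,
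\begin{equation}\label{eq:tests}
\Big|\int\psi_{ij}(q_l-p)\,d\mu\Big|\le230\rho\quad\text{for all }l,\qquad\int\psi_{ij}(q_j-q_i)\,d\mu>\rho.
\end{equation}

Apply Lemma~\ref{lem:secant} to $F(\xi,\xi')=p_\xi-p_{\xi'}$ on $\Xi\times\Xi$. The resulting $A$ and $J$ depend only on $\cP$. There is one series $v$ such that, for at least $M/J$ indices $l$, we can write $q_l-p=\lambda_lv(z_l)$ with $z_l\in[-1,1]^{2d}$. Keep only these indices. Since $\|v(z_l)\|_1\ge1$, Lemma~\ref{lem:D}(d) gives
\[\frac{\eps|\lambda_l|}{\rho}\le\frac{\eps\|q_l-p\|_1}{\rho}\le\Lambda,\qquad\text{where }\Lambda=2+\frac{2\eps}{\sqrt\rho}.\]

Let $v^{(m)}$ be the Taylor polynomial of $v$ of degree $m=\lceil\log_2(4A\Lambda)\rceil$. On $[-1,1]^{2d}$ we have $\|v-v^{(m)}\|_1\le A2^{-m}\le1/(4\Lambda)$. Define
\[f_{ij}(\lambda,z)=\frac{2\lambda}{\rho}\int\psi_{ij}\,v^{(m)}(z)\,d\mu .\]
This is a polynomial of degree at most $m+1$ in $2d+1$ variables. As $|\psi_{ij}|\le\eps$, its value at $(\lambda_l,z_l)$ is within $1/2$ of $\frac2\rho\int\psi_{ij}(q_l-p)\,d\mu$. By \eqref{eq:tests}, $|f_{ij}|\le461$ at all the points $(\lambda_l,z_l)$, and $f_{ij}(\lambda_j,z_j)-f_{ij}(\lambda_i,z_i)\ge1$. Lemma~\ref{lem:poly} yields
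\[\log M\le\log J+Cd\log\big(Cd(m+1)\big).\]
Finally, $m+1\le C_\cP\log(16+\eps^2/\rho)$.
\end{proof}

\subsection{The Estimator}

Fix $N$ and $\eps$. Let $K=Cd\,\LL(N\eps^2)+C_\cP\ge1$ be the bound of Proposition~\ref{prop:packing}, which is then valid for all $\rho\ge1/N$. Put $r=K/N$ and $\bar\psi_{QQ'}=\psi_{QQ'}-\frac12(\E_Q\psi_{QQ'}+\E_{Q'}\psi_{QQ'})$. Note that $\bar\psi_{Q'Q}=-\bar\psi_{QQ'}$.

\begin{algorithm}[ht]
\caption{Private selection by pairwise tests}\label{alg}
\begin{algorithmic}[1]
\Require Sample $x_1,\dots,x_N$, family $\cP$, privacy parameter $\eps$
\State Fix, independently of the sample, a maximal $\cN\subseteq\cP$ whose distinct members have $D>r$.
\State For $Q\in\cN$, let $S(Q)=\max_{Q'\in\cN}\sum_{i=1}^N\bar\psi_{QQ'}(x_i)$.
\State \Return $\hat P=Q$ with probability proportional to $\exp(-S(Q)/4)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
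\emph{Size of the net.} A maximal packing is a cover. Hence, for $\rho\ge r$, every $D$-ball of radius $2\rho$ in $\cP$ is covered by at most $e^K$ balls of radius $\rho$ with centres in $\cP$. Also, a ball of radius $2r$ contains at most $e^K$ members of $\cN$. By induction,
\begin{equation}\label{eq:growth}
|\{Q\in\cN:D(Q^*,Q)\le2^jr\}|\le e^{Kj}\qquad\text{for all }Q^*\in\cP,\ j\ge1.
\end{equation}
Since $D\le2$, the net is finite.

\emph{Privacy.} Changing one record changes each $S(Q)$ by at most $2\eps$. So Algorithm~\ref{alg} is an exponential mechanism \citep{MT07} and is $\eps$-DP.

\emph{Accuracy.} Let $Q^*$ minimise $D(P,\cdot)$ over $\cN$, and let $r^*=D(P,Q^*)$. By maximality and Lemma~\ref{lem:D}(c), $r^*\le10(\inf_{Q\in\cP}D(P,Q)+r)$. For $Q\in\cN$, write $\Delta_Q=D(Q^*,Q)$ and $T_Q=\sum_i\bar\psi_{Q^*Q}(x_i)$. By \eqref{eq:growth},
\[Z:=\sum_{Q\in\cN}e^{-N\Delta_Q/768}\le e^K+\sum_{j\ge2}e^{K(j-2^{j-1}/768)}\le e^{CK}.\]

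By Lemma~\ref{lem:D}(a,b), each summand of $T_Q$ has mean at most $5r^*-\Delta_Q/4$ and variance at most $3\Delta_Q+2r^*$. It is within $2$ of its mean. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[\E\,e^{T_Q/48}\le\exp\Big(\frac N{48}\Big(6r^*-\frac3{16}\Delta_Q\Big)\Big).\]
Let $u=6Nr^*+48\log(2Z/\beta)$. By Markov's inequality and a union bound, with probability at least $1-\beta/2$,
\[T_Q\le u-N\Delta_Q/8\qquad\text{for all }Q\in\cN.\]

On this event, $S(Q^*)\le u$ and $S(Q)\ge-T_Q\ge N\Delta_Q/8-u$. Thus $Q$ is returned with probability at most $e^{u/2-N\Delta_Q/32}$. The probability that $\Delta_{\hat P}>s$ is therefore at most $Ze^{u/2-Ns/64}$, which equals $\beta/2$ for $s=(32u+64\log(2Z/\beta))/N$. By Lemma~\ref{lem:D}(c), with probability at least $1-\beta$,
\[D(P,\hat P)\le10(r^*+s)\le C\Big(r^*+\frac{K+\log(1/\beta)}N\Big).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
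Take $N=Ln$ for an integer $L\ge1$, and take $\beta=1/4$. We have $\LL(N\eps^2)\le\LL(n\eps^2)+\log(1+\log L)$. By Proposition~\ref{prop:risk} and Lemma~\ref{lem:SC}, it suffices that
\[L\ge100C\big(d\,\LL(n\eps^2)+d\log(1+\log L)+C_\cP+\log4\big).\]
The first term contributes at most $L/2$ once $L\ge200Cd\,\LL(n\eps^2)$. The other terms contribute at most $L/2$ once $L$ exceeds a constant depending only on $\cP$.
\end{proof}

\begin{remark}[Explicit constants]
Resolution of singularities is needed only to obtain $N\eps^2$ in place of $N$. Suppose $\Xi$ is covered by $J$ cubes, and that after rescaling each cube to $[-1,1]^d$ we have $p_\xi=\sum_\alpha a_\alpha\xi^\alpha$ with $\sum_\alpha\|a_\alpha\|_12^{|\alpha|}\le A$. In the proof of Proposition~\ref{prop:packing}, use instead $f_{ij}(\xi)=\frac2\rho\int\psi_{ij}(p^{(m)}_\xi-p)\,d\mu$, where $p_\xi^{(m)}$ is the Taylor polynomial of degree $m=\lceil\log_2(4AN)\rceil$. This shows that one may take $K=\log J+Cd\log(2d\log(4AN))$.
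\end{remark}

\subsection{High Privacy Regime}

When $\eps=O(1/\sqrt n)$, the overhead in Theorem~\ref{thm:main} is bounded. A much simpler estimator also works in this regime. Given a finite partition $\Pi$ of the sample space, the \emph{histogram estimator} adds independent $\Lap(2/\eps)$ noise to the count of each cell. It then returns a member of $\cP$ whose cell probabilities are closest in $\ell_1$ to the noisy frequencies. This estimator is $\eps$-DP.

\begin{theorem}[Uniform Achievability by a Histogram]\label{thm:high}
For every analytic family there is a finite partition $\Pi_0$ such that, for all $N$, $\eps$ and $P\in\cP$, the histogram estimator on $N$ samples satisfies
\begin{equation}\label{eq:hist}
\big(\E\|\hat p-p\|_1^2\big)^{1/2}\le C_\cP\Big(\frac1{\sqrt N}+\frac1{N\eps}\Big).
\end{equation}
If $\eps\le b/\sqrt n$, it is $(n,\eps)$-instance optimal with an overhead depending only on $\cP$ and $b$.
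\end{theorem}

\begin{proof}
By Lemma~\ref{lem:secant}, the functions $(p-q)/\|p-q\|_1$, for distinct $P,Q\in\cP$, form a relatively compact subset of $L^1$. Choose a finite $\frac12$-net $u_1,u_2,\dots$ among them, and let $\Pi_0$ be generated by the sets $\{u_i>0\}$. Then $\sum_{E\in\Pi_0}|\int_Eu_i\,d\mu|=1$ for each $i$, so
\[\sum_{E\in\Pi_0}|P(E)-Q(E)|\ge\tfrac12\|p-q\|_1\qquad\text{for all }P,Q\in\cP.\]
Thus $\|\hat p-p\|_1$ is at most four times the $\ell_1$ error of the noisy frequencies. This proves \eqref{eq:hist}.

Now let $N=Ln$. By Lemma~\ref{lem:D}(d) and Markov's inequality, with probability at least $3/4$ we have $D(P,\hat P)\le\eps\|\hat p-p\|_1\le C_\cP(b/\sqrt L+1/L)/n$. Take $L$ large and apply Lemma~\ref{lem:SC}.
\end{proof}

\subsection{Low Privacy Regime}

For larger $\eps$, the iterated logarithm disappears under the following condition.

\begin{definition}\label{def:nondeg}
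An analytic family is \emph{non-degenerate} if, for some choice of $\mu$, one of the following holds.
\begin{enumerate}[(i)]
\item Each $p_\xi$ is positive almost everywhere, and $\xi\mapsto\sqrt{p_\xi}$ extends to an analytic map into $L^2(\mu)$.
\item The $p_\xi$ are bounded below by a common positive constant, and $\xi\mapsto p_\xi$ extends to an analytic map into $L^2(\mu)$.
\end{enumerate}
\end{definition}

Exponential families satisfy (i) on compact subsets of the interior of the natural parameter space. Gaussian mixtures with variance ratio below $2$ satisfy (ii), as we check in Corollary~\ref{cor:hellinger}. The condition therefore allows non-identifiable families with singular Fisher information.

\begin{theorem}[Privacy for Free]\label{thm:low}
Let $\cP$ be a non-degenerate analytic family.
\begin{enumerate}[(a)]
\item Uniformly over $\eps$ and distinct $P,Q\in\cP$,
\[\SC_\eps(P,Q)=\Theta_\cP\Big(\frac1{H^2(P,Q)}+\frac1{\eps H(P,Q)}\Big).\]
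For all $n$ and $\eps$, the histogram estimator on $C_\cP n$ samples is $(n,\eps)$-instance optimal.
\item If $\eps_n\sqrt n\to\infty$, there are $\eps_n$-DP algorithms $\cM_n$, mapping $n$ records to $n$ synthetic records, such that
\[\sup_{P\in\cP}\TV(\cM_n(P^n),P^n)\to0.\]
If $\Xi$ is connected and $|\cP|>1$, the condition $\eps_n\sqrt n\to\infty$ is also necessary.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}. By part (a), the private local rate of every functional is its non-private local rate at a sample size of order $\min\{n,n^2\eps^2\}$. This is the law that \citet{MSU22} found for one-parameter exponential families. By part (b), any procedure can be run privately without changing its limiting distribution, even when that distribution is not Gaussian. \citet{Smith11} proved a result of this kind for asymptotically normal statistics and larger $\eps$.

\section{Gaussian Mixtures: A Matching Lower Bound}\label{sec:lower}

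Let $\cP_1$ be the family \eqref{eq:mix}. Let $\theta(P)=\sigma^2$ when $w>0$, and set $\theta(P)=1$ when $w=0$. Let $\cP_k$ consist of the distributions on $\{1,\dots,k\}\times\R$ whose first coordinate is uniform and whose $k$ conditional distributions belong to $\cP_1$. This is a $2k$-parameter analytic family.

\begin{theorem}[The Overhead is Optimal]\label{thm:lower}
There is a universal $c>0$ such that the following hold for all estimators, private or not.
\begin{enumerate}[(a)]
\item Let $L\ge1$, and let $n\eps^2$ be sufficiently large in terms of $L$. Suppose that for every $P\in\cP_1$, with probability at least $3/4$, $|\hat\theta-\theta(P)|\le L\,\omega_{n,\eps}(P)$. Then $\hat\theta$ uses at least $cn\,\LL(n\eps^2)$ samples.
\item If $n\eps^2$ exceeds a universal constant, then every $(n,\eps)$-instance optimal estimator for $\cP_k$ uses at least $ckn\,\LL(n\eps^2)$ samples.
\end{enumerate}
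\end{theorem}

Write $\sigma^2=2/(1+a^{-2})$ with $a\in[1,\infty]$. Let $P_{w,a}$ be the corresponding member of $\cP_1$, and let $P_0=\Gau(-1,1)$. The next lemma, proved in Appendix~\ref{app:windows}, constructs the hard instances.

\begin{lemma}\label{lem:windows}
Let $a_j=10j$ for $j=1,\dots,M$, and let $0<\gamma\le\eps^2\exp(-a_M^4)$. There are weights $w_j\in(0,1]$ such that $P_j=P_{w_j,a_j}$ satisfies $\KL(P_j\|P_0)\le\gamma$, and
\[D(P_j,P_{w,a})\ge\gamma/1400\qquad\text{whenever }w\in[0,1]\text{ and }|a-a_j|\ge5.\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\gamma=2\cdot10^6/n$ and $M=\lfloor(\log(n\eps^2))^{1/5}\rfloor$. Lemma~\ref{lem:windows} applies once $n\eps^2$ is large. We use Fano's inequality in the following form. Suppose $M'$ distributions each have $\KL$ divergence at most $\gamma$ from a common distribution. Then identifying each of them with probability $3/4$ from $N$ samples requires $N\gamma\ge\frac34\log M'-\log2$.

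(a) By Lemmas~\ref{lem:SC} and~\ref{lem:windows}, every $Q\in\cP_1$ with $\SC_\eps(P_j,Q)>n$ has $w>0$ and $|a-a_j|<5$. The derivative of $\sigma^2$ with respect to $a$ lies in $[a^{-3},4a^{-3}]$. On $[4M,11M]$ it therefore lies in $[s,84s]$, where $s=(11M)^{-3}$. For $M\ge5$ and $j\in[M/2,M]$, this gives $\omega_{n,\eps}(P_j)\le420s$.

Keep those $j\in[M/2,M]$ that are multiples of $\lceil100L\rceil$. Their values $\theta(P_j)$ are at least $1000Ls$ apart, so $\hat\theta$ identifies $j$. There are $\Omega(M/L)$ such indices, and Fano's inequality gives the claim.

(b) For $v\in\{1,\dots,M\}^k$, let $P_v\in\cP_k$ have conditional distributions $P_{v_1},\dots,P_{v_k}$. Each $P_v$ has $\KL$ divergence at most $\gamma$ from the distribution whose conditionals all equal $P_0$. A Hamming ball of radius $k/2$ contains at most $2^kM^{k/2}$ words. We can therefore greedily choose at least $(\sqrt M/2)^k$ words at pairwise distance at least $k/2$. Two such words satisfy
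\[D(P_v,P_{v'})=\frac1k\sum_{l=1}^kD(P_{v_l},P_{v'_l})\ge\frac\gamma{2800}>\frac{480}n.\]
If $\SC_\eps(P_v,\hat P)>n$, then $D(P_v,\hat P)<24/n$. By Lemma~\ref{lem:D}(c), at most one chosen word has this property. So $\hat P$ identifies $v$, and Fano's inequality gives the claim.
\end{proof}

\begin{corollary}[Non-private Estimation of Gaussian Mixtures]\label{cor:hellinger}
Fix $k\ge2$ and $V\ge1$. Let $\cP$ be the family of mixtures of $k$ univariate Gaussians with arbitrary weights, means in $[-1,1]$ and variances in $[1,V]$. Given $n$ samples, as $n\to\infty$,
\[\inf_{\hat P}\sup_{P\in\cP}\E\,H^2(P,\hat P)=\begin{cases}\Theta(1/n)&\text{if }V<2,\\ \Theta((\log\log n)/n)&\text{if }V\ge2.\end{cases}\]
\end{corollary}

\begin{proof}
Take $\eps=1$, so that $H^2\le D\le2H^2$. Suppose $V\ge2$. The upper bound follows by integrating the tail bound in Proposition~\ref{prop:risk}. For the lower bound, note that $\cP\supseteq\cP_1$, and use Lemma~\ref{lem:windows} with $M=\lfloor(\log n)^{1/5}\rfloor$ and $\gamma=(\log M)/(4n)$. The $P_j$ have pairwise squared Hellinger distance at least $\gamma/2800$. By Fano's inequality, $n$ samples do not suffice to identify each of them with probability $3/4$. The risk is therefore $\Omega(\gamma)$.

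Suppose $V<2$. Every Lebesgue density in $\cP$ is at least a constant times $h(x)=e^{-x^2/2-|x|}$. Fix $V'\in(V,2)$. On a small complex neighbourhood of the parameter set, the densities are bounded in modulus by a constant times $e^{-x^2/(2V')}$. Since $e^{-x^2/V'}/h(x)$ is integrable, Cauchy's estimates give Definition~\ref{def:nondeg}(ii) with $d\mu=h\,dx$. The upper bound follows from \eqref{eq:hist} and the inequality \eqref{eq:TVH} proved in Appendix~\ref{app:low}. The lower bound is the usual two-point bound for a Gaussian mean.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Afzali et~al.(2026)]{Afzali26}
M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

\bibitem[Alon(2009)]{Alon09}
N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18, 2009.

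\bibitem[Asi et~al.(2024)]{ADHLR24}
H.~Asi, J.~C. Duchi, S.~Haque, Z.~Li, and F.~Ruan. Universally instance-optimal mechanisms for private statistical estimation. In \emph{COLT}, 2024.

\bibitem[Atiyah(1970)]{Atiyah70}
M.~F. Atiyah. Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.}, 23, 1970.

\bibitem[Baraud et~al.(2017)]{BBS17}
Y.~Baraud, L.~Birg\'e, and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 207, 2017.

\bibitem[Birg\'e(2006)]{Birge06}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.

\bibitem[Bun et~al.(2019)]{BKSW19}
M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu. Private hypothesis selection. In \emph{NeurIPS}, 2019.

\bibitem[Cai et~al.(2011)]{CJJ11}
T.~T. Cai, X.~J. Jeng, and J.~Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{J. R. Stat. Soc. B}, 73, 2011.

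\bibitem[Canonne et~al.(2019)]{CKMSU19}
C.~Canonne, G.~Kamath, A.~McMillan, A.~Smith, and J.~Ullman. The structure of optimal private tests for simple hypotheses. In \emph{STOC}, 2019.

\bibitem[Chen et~al.(2026)]{CPA26}
Y.-W. Chen, R.~Pasupathy, and J.~Awan. Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959, 2026.

\bibitem[Donoho and Liu(1991)]{DL91}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.

\bibitem[Doss et~al.(2023)]{DWYZ23}
N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.

\bibitem[Duchi and Ruan(2018)]{DR18}
J.~C. Duchi and F.~Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. arXiv:1806.05756, 2018.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

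\bibitem[Gassiat and van Handel(2014)]{GvH14}
E.~Gassiat and R.~van Handel. The local geometry of finite mixtures. \emph{Trans. Amer. Math. Soc.}, 366, 2014.

\bibitem[Hartigan(1985)]{Hartigan85}
J.~A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In \emph{Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer}, 1985.

\bibitem[Hironaka(1964)]{Hironaka64}
H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.}, 79, 1964.

\bibitem[Ho and Nguyen(2016)]{HN16}
N.~Ho and X.~Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.}, 44, 2016.

\bibitem[McMillan et~al.(2022)]{MSU22}
A.~McMillan, A.~Smith, and J.~Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819, 2022.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

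\bibitem[Russo and Van Roy(2013)]{RVR13}
D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem[Smith(2011)]{Smith11}
A.~Smith. Privacy-preserving statistical estimation with optimal convergence rates. In \emph{STOC}, 2011.

\bibitem[Watanabe(2009)]{Watanabe09}
S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Yomdin and Comte(2004)]{YC04}
Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:testing}}\label{app:testing}

\subsection{Proof of Lemma~\ref{lem:D}}

(a) The integrand of $D(Q,Q')$ is $(q'-q)\psi$. It is at least $(q+q')\psi^2$.

(b) Let $\tau$ be the integrand of $D(P,Q)$. Where $p>3q$, we have $\tau\ge\eps|p-q|/2$, and hence $(p-3q)\psi^2\le2\tau$. Thus $p\psi^2\le3q\psi^2+2\tau$ everywhere. Integrating and using (a) gives the first claim. It also gives
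\[\int(p+q)\psi^2\,d\mu\le4D(Q,Q')+2D(P,Q).\]
Where $|p-q|\ge\eps(p+q)$, we have $|p-q||\psi|\le\tau$. Elsewhere $\tau=(p-q)^2/(p+q)$, and the AM--GM inequality gives $|p-q||\psi|\le4\tau+(p+q)\psi^2/16$. Integrating gives the second claim.

(c) By (a), and by (b) applied to both $\psi_{QQ'}$ and $\psi_{Q'Q}$,
\[D(Q,Q')\le|\E_P\psi-\E_Q\psi|+|\E_P\psi-\E_{Q'}\psi|\le5D(P,Q)+5D(P,Q')+\tfrac12D(Q,Q').\]

(d) Let $E=\{|p-q|\le\eps(p+q)\}$. Then $\int_{E^c}|p-q|\,d\mu\le D/\eps$, and $\int_E|p-q|\,d\mu\le\sqrt{2D}$ by Cauchy--Schwarz. The bounds $D\le\eps\|p-q\|_1$ and $D_\eps\le D_1$ are immediate. The comparison with $H^2$ follows from $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$. \qed

\subsection{Proof of Lemma~\ref{lem:SC}}

Write $D=D(P,Q)$. For the first claim we may assume $nD<1$. With $E$ as above, let $r_0=p$ on $E$ and $r_0=q$ off $E$. Then $\|\sqrt{r_0}-\sqrt q\|_2\le\sqrt D$ and $\|r_0-p\|_1\le D/\eps$. Hence $Z=\int r_0\,d\mu$ satisfies $|\sqrt Z-1|\le\sqrt D<1$ and $|Z-1|\le D/\eps$. The distribution $R$ with density $r_0/Z$ therefore has
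\[H(R,Q)\le2\sqrt D,\qquad\TV(R,P)\le D/\eps.\]

The first bound gives $\TV(R^n,Q^n)\le2\sqrt{nD}$. By the second, $P^n$ and $R^n$ can be coupled with expected Hamming distance at most $nD/\eps$. Changing one record changes the output law of $\cM$ by at most $1-e^{-\eps}+\delta\le2\eps$ in total variation. So
\[\TV(\cM(P^n),\cM(Q^n))\le2nD+2\sqrt{nD}\le4\sqrt{nD}.\]
If $nD\le1/100$, this is less than $1/2$, and no private test has both errors at most $1/4$.

Conversely, the statistic $\sum_i\psi_{PQ}(x_i)+\Lap(2)$ is $\eps$-DP. By Lemma~\ref{lem:D}(a), its means under $P$ and $Q$ differ by $nD$, and its variance under each is at most $nD+8$. Threshold it at the midpoint. By Chebyshev's inequality each error is at most $4(nD+8)/(nD)^2$, which is at most $1/4$ when $nD\ge24$. \qed

\section{Proofs about Analytic Families}

\subsection{Proof of Lemma~\ref{lem:secant}}\label{app:secant}

We use the theorem of \citet{Hironaka64} in the form stated by \citet{Atiyah70}.

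\begin{lemma}[Resolution of Singularities]\label{lem:hironaka}
Let $G$ be a real analytic function defined near $a\in\R^k$ and not identically zero near $a$. There are an open neighbourhood $W$ of $a$, a $k$-dimensional real analytic manifold $\widetilde W$, and a proper analytic map $\pi:\widetilde W\to W$ with the following properties. The map $\pi$ is an isomorphism over $W\setminus G^{-1}(0)$. Each point of $\widetilde W$ is the origin of analytic coordinates $z$ in which $G(\pi(z))=u(z)z^\nu$, where $\nu$ is a multi-index and $u$ is analytic and nowhere zero.
\end{lemma}

Replace the Banach space by the closed span of the range of $F$, which is separable. Choose linear functionals $\ell_1,\ell_2,\dots$ of norm at most one that separate its points. The map $Tf=(2^{-i}\ell_i(f))_{i\ge1}$ is bounded and injective into $\ell^2$. So $G=\|TF\|^2$ is a real analytic function with the same zeros as $F$.

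Fix $a\in E$. If $G$ vanishes near $a$, then no series is needed near $a$. Otherwise apply Lemma~\ref{lem:hironaka} and consider one of its charts. Since $G\ge0$, we have $u>0$ and $\nu=2\kappa$ for a multi-index $\kappa$. Write $F(\pi(z))=\sum_\alpha b_\alpha z^\alpha$. For every $i$ and all real $z$ near $0$,
\[|\ell_i(F(\pi(z)))|\le2^i\sqrt{u(z)}\,|z^\kappa|.\]
Letting one coordinate of $z$ tend to zero at a time shows that $\ell_i(b_\alpha)=0$ unless $\alpha\ge\kappa$ coordinatewise. The $\ell_i$ separate points, so $b_\alpha=0$ unless $\alpha\ge\kappa$. Therefore
\[F(\pi(z))=z^\kappa v(z),\qquad v(z)=\sum_\alpha b_{\alpha+\kappa}z^\alpha.\]
By continuity $\|Tv(z)\|^2=u(z)$, so $v(0)\ne0$.

Rescale $z$ so that the chart contains $[-1,1]^k$, the series for $v$ converges absolutely at radius $2$, and $v$ has no zero on $[-1,1]^k$. Then multiply $v$ by a constant so that $\|v\|\ge1$ on this cube.

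Let $W'\subset W$ be a compact neighbourhood of $a$. Since $\pi$ is proper, finitely many such cubes cover $\pi^{-1}(W')$. Every point of $W'$ at which $F\ne0$ lies in the image of $\pi$. Covering $E$ by finitely many neighbourhoods proves (a) and (b). The normalised values of $F$ lie among the vectors $\pm v_j(z)/\|v_j(z)\|$, which form a compact set. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Let $\mathcal U$ be the closure in $L^2(\mu)$ of the unit vectors $(\sqrt q-\sqrt p)/H(P,Q)$, for distinct $P,Q\in\cP$. We first show that $\mathcal U$ is compact. In case (i) of Definition~\ref{def:nondeg}, this is Lemma~\ref{lem:secant}. In case (ii), that lemma places the vectors $(q-p)/\|q-p\|_2$ in a compact set $\mathcal V$ of unit vectors. The map
\[(v,\xi,\xi')\mapsto\frac{v}{\sqrt{p_\xi}+\sqrt{p_{\xi'}}}\]
from $\mathcal V\times\Xi\times\Xi$ to $L^2$ is continuous by dominated convergence, and it is never zero. Its normalised image is therefore compact, and it contains $\mathcal U$.

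The set $\mathcal R=\{\sqrt p:P\in\cP\}$ is also compact in $L^2$, and its members are positive almost everywhere.

\mypar{Part (a).}
The function $(s,g)\mapsto\int|s|g\,d\mu$ is continuous and positive on $\mathcal U\times\mathcal R$, so it is bounded below. Since $|p-q|\ge|\sqrt q-\sqrt p|\sqrt p$, we obtain
\begin{equation}\label{eq:TVH}
c_\cP H(P,Q)\le\|p-q\|_1\le2H(P,Q)\qquad\text{for all }P,Q\in\cP.
\end{equation}
By Lemma~\ref{lem:D}(d), $D=\Theta_\cP(\min\{H^2,\eps H\})$. Lemma~\ref{lem:SC} now gives the formula for $\SC_\eps$.

By \eqref{eq:hist} and \eqref{eq:TVH}, with probability at least $3/4$ the histogram estimator has $H(P,\hat P)\le C_\cP\max\{N^{-1/2},(N\eps)^{-1}\}$. Whichever term is larger, $D(P,\hat P)\le C_\cP/N$. Apply Lemma~\ref{lem:SC}.

\mypar{Part (b), sufficiency.}
Fix $\eta>0$. For each $(s,g)\in\mathcal U\times\mathcal R$, since $g>0$, there is a function $f$ taking finitely many values with $\|s-fg\|_2<\eta$. For fixed $f$ this is an open condition on $(s,g)$, so finitely many functions $f$ suffice. Let $\Pi$ be a finite refinement of $\Pi_0$ on whose cells they are all constant. We may modify both partitions on a null set so that no cell is null. By compactness, all cell probabilities are then bounded below, uniformly over $\cP$.

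For $P,Q\in\cP$, the distance from $\sqrt p$ to the subspace $\{f\sqrt q: f\text{ constant on cells}\}$ is at most $\eta H(P,Q)$. Let $P_E,Q_E$ be the conditional distributions on a cell $E$, and let $\alpha_E=1-H^2(P_E,Q_E)/2$ be their Hellinger affinity. The squared distance to the subspace is $\sum_EP(E)(1-\alpha_E^2)$. As $0\le\alpha_E\le1$,
\begin{equation}\label{eq:cond}
\sum_{E\in\Pi}P(E)H^2(P_E,Q_E)\le2\eta^2H^2(P,Q).
\end{equation}

Define a randomised map $\mathcal G$ on vectors of counts $(n_E)_{E\in\Pi}$ with sum $n$. It first fits $\hat P\in\cP$ to the induced frequencies on $\Pi_0$, as in Theorem~\ref{thm:high} but without noise. It then draws $n_E$ points from $\hat P_E$ for each cell and shuffles them.

Apply $\mathcal G$ to the true counts. By the proof of Theorem~\ref{thm:high} and \eqref{eq:TVH}, $\E H(P,\hat P)\le C_\cP/\sqrt n$, with a constant independent of $\eta$. Given the counts, the true sample is generated in the same way with $P_E$ in place of $\hat P_E$. The two conditional laws are therefore within total variation distance $(\sum_En_EH^2(P_E,\hat P_E))^{1/2}$. With probability $1-o(1)$, uniformly in $P$, we have $n_E\le2nP(E)$ for all $E$. By \eqref{eq:cond}, the output of $\mathcal G$ is within $C_\cP\eta+o(1)$ of $P^n$.

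To obtain privacy, add independent integer noise with mass function proportional to $e^{-\eps_n|z|/2}$ to each count but the last. Adjust the last count so that the sum is $n$. Apply $\mathcal G$, returning a fixed dataset if any count is negative. This algorithm is $\eps_n$-DP.

It remains to bound the effect of the noise. Moving one unit between a cell $E$ and the last cell changes the multinomial law by $O(n^{-1/2})$ in total variation. To see this, condition on all the other counts. Then $n_E$ is binomial, with success probability bounded away from $0$ and $1$, and with $\Omega(n)$ trials outside an event of exponentially small probability. The distance between a binomial law and its shift by one is its largest point mass, which is $O(n^{-1/2})$ here.

The noise moves $O(1/\eps_n)$ units in expectation. It therefore changes the law of the counts by $O(1/(\eps_n\sqrt n))=o(1)$, with constants depending only on $\cP$ and $\Pi$. Letting $\eta\to0$ sufficiently slowly proves sufficiency.

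\mypar{Part (b), necessity.}
Suppose $\eps_n\sqrt n\le b$ along a subsequence, and fix $h>0$. By connectedness, for large $n$ there are $P,Q\in\cP$ with $H(P,Q)=h/\sqrt n$. We can couple $P^n$ and $Q^n$ so that, with probability at least $1/2$, they differ in at most $2h\sqrt n$ records. By group privacy, the two errors of any $\eps_n$-DP test sum to at least $\frac12e^{-2bh}$.

If the algorithms $\cM_n$ existed, the likelihood ratio test applied to their output would be $\eps_n$-DP. Its errors would sum to at most $(1-H^2(P,Q)/2)^n+o(1)\le e^{-h^2/2}+o(1)$. This is a contradiction for large $h$. \qed

\section{Proof of Lemma~\ref{lem:windows}}\label{app:windows}

Let $q_a$ be the density of $\Gau(0,2/(1+a^{-2}))$, so that $p_{w,a}=p_0+w(q_a-p_0)$. Direct calculation gives
\[\frac{q_a(x)}{p_0(x)}\ge e^x,\qquad\frac{q_a(x)^2}{p_0(x)}\propto\exp\Big(x-\frac{x^2}{2a^2}\Big).\]
Fix $j$, write $b=a_j\ge10$, and let $\varphi$ be the density of $\Gau(b^2,b^2)$. Then $q_b^2/p_0=Z\varphi$ for a constant $Z\ge1$. Set $w_j=\sqrt{\gamma/Z}$. We have
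\[\KL(P_j\|P_0)\le\chi^2(P_j\|P_0)=w_j^2(Z-1)\le\gamma.\]

Consider the intervals $I_-=[b^2,b^2+b]$ and $I_+=[b^2+2b,b^2+3b]$. Each has mass at least $0.02$ under $\varphi$. Let $u=w_jq_b/p_0$, so that $u^2p_0=\gamma\varphi$. On both intervals $x+1\le1.31b^2$, and so
\[u^2\le\gamma e^{(x+1)^2/2}\le\gamma e^{b^4}\le\eps^2.\]
On both intervals we also have $0.9\,q_a\le q_a-p_0\le q_a$ for every $a$.

Now let $|a-b|\ge5$. Then $|a^{-2}-b^{-2}|\ge10/(b+5)^3\ge2.9/b^3$. For $x_-\in I_-$ and $x_+\in I_+$ we have $x_+^2-x_-^2\ge2b^3$. The ratio
\[\varrho(x)=\frac{wq_a(x)}{w_jq_b(x)}=\text{const}\cdot\exp\big(-(a^{-2}-b^{-2})x^2/4\big)\]
is either identically zero or changes by a factor of at least $e^{1.45}>4$ from any point of one interval to any point of the other. Hence on one of the two intervals, say $I$, either $\varrho\ge2$ throughout or $\varrho\le1/2$ throughout. In both cases,
\[\Delta:=|p_j-p_{w,a}|\ge0.4\,w_jq_b=0.4\,up_0\qquad\text{on }I.\]

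On $I$ we also have $p_j\le2p_0$, so
\[\frac{\Delta}{p_j+p_{w,a}}\ge\frac{\Delta}{4p_0+\Delta}\ge\frac u{11}.\]
Since $u\le\eps$, the integrand of $D(P_j,P_{w,a})$ is at least $0.4\,u^2p_0/11\ge\gamma\varphi/28$ on $I$. Integrating over $I$ gives $D(P_j,P_{w,a})\ge0.02\,\gamma/28=\gamma/1400$. \qed

\end{document}
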